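# Deconvolution from Fourier-oscillating errors of Bessel type with spatially varying width: rates for almost every scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of a compactly supported function of Sobolev smoothness $\beta$ on $\mathbb R^d$ from a blurred version observed in white noise. The blurring density is proportional to $(1-|x|^2)_+^\alpha$, $\alpha\ge0$, so its Fourier transform oscillates and decays with order $\nu=\alpha+(d+1)/2$. The blur radius $\lambda\sigma(x)$ is known but depends on the location. For every profile $\sigma$ that is bounded with all derivatives and bounded away from zero, the function is identifiable for all but countably many scales $\lambda$. For almost every $\lambda$, a linear estimator attains the squared risk $n^{-2\beta/(2\beta+2\nu+2d)}$ up to a logarithmic factor, provided that $\beta+\nu\ge5/2$ or $\lambda\sup|\nabla\sigma|<1$. In each dimension $d\ge2$ we give profiles for which this exponent is minimax for almost all small $\lambda$, while a residual set of small $\lambda$ admits no algebraic rate. Thus compact support no longer restores the classical rate, and the worst-case price at almost every scale is a doubling of the dimension. Under additional slope or smoothness conditions, the rates extend to density deconvolution with signal-dependent errors and to Berkson regression with known design.

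**Keywords:** Berkson regression; density estimation; image deblurring; minimax rates; signal-dependent errors; space-variant blur.

**MSC:** 62G07; 62G08; 62H35; 35R30.

## 1. Introduction

Uniform measurement errors and out-of-focus blur have Fourier transforms with infinitely many zeros, so they cannot be removed by division in the Fourier domain. The basic question is what these zeros cost. Without zeros, a transform decaying with order $\nu$ leads to the classical rate
$$n^{-2\beta/(2\beta+2\nu+d)}\tag{1}$$
for the mean integrated squared error (MISE) over a Sobolev ball of order $\beta$.

For errors of constant width on the line, the answer depends on the decay of the target $f$. Meister (2007) showed that compact support restores (1) up to a logarithmic factor, whatever the width. Delaigle & Meister (2011) obtained (1) for targets with a finite left endpoint. Belomestny & Goldenshluger (2021) and Goldenshluger & Kim (2021) determined the role of moment and tail conditions. For periodic signals the zeros do matter: Johnstone & Raimondo (2004) found the rate $n^{-2\beta/(2\beta+4)}$, up to logarithms, for almost every boxcar width.

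All these results rest on translation invariance. However, the defocus of a camera changes over the field of view, and the size of a measurement error often depends on the quantity measured. We therefore let the width vary. Let $\varepsilon$ have the density
$$g(x)=\text{const.}\,(1-|x|^2)^\alpha\quad\text{on }|x|<1,\qquad \alpha\ge0,\qquad \nu=\alpha+(d+1)/2.\tag{2}$$
This covers the boxcar, the uniform density on a disc or ball, and the Epanechnikov density. We have $g^{ft}(\xi)=j(|\xi|)$, where $j(\rho)=\Gamma(\nu+\frac12)(2/\rho)^{\nu-1/2}J_{\nu-1/2}(\rho)$ and $J$ denotes the Bessel function. A *profile* is a smooth function $\sigma$ on $\mathbb R^d$, bounded with all its derivatives, such that $\inf\sigma>0$. For a *scale* $\lambda>0$ we define
$$K_\lambda f(x)=E\,f\big(x+\lambda\sigma(x)\varepsilon\big),\tag{3}$$
and we put $\lambda_0=1/\sup|\nabla\sigma|\in(0,\infty]$. In imaging, $\sigma$ is the defocus map and $\lambda$ the aperture. Both are assumed to be known.

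The Fourier transform does not diagonalize (3), and even injectivity is not obvious. The closest work that we know is Webber & Quinto (2026), who characterize the Bolker condition for spherical means of variable radius and derive conditions for stable reconstruction. For a constant radius, the Bolker condition forbids antipodal points of a sphere in the support, so it excludes images that are large compared with the blur. Cancellation of singularities along chains of such points was analysed, for another circular transform, by Stefanov & Uhlmann (2013). In statistics, Delaigle & Meister (2008) let the error law depend on the index of the observation, and Sarkar et al. (2014) give Bayesian procedures for errors depending on the unobserved variable.

We show that, for every profile and almost every scale, the rate
$$n^{-2\beta/(2\beta+2\nu+2d)}\tag{4}$$
is attainable up to a logarithmic factor if $\beta+\nu\ge5/2$ or $\lambda<\lambda_0$ (Theorem 1). For $d\ge2$ there are profiles for which the exponent cannot be improved, although $f$ has compact support (Theorem 2). Section 2 describes the estimator and the method. Section 3 treats image deblurring, and Section 4 treats density deconvolution and Berkson regression. Section 5 contains the proofs.

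Several tools are borrowed from other fields. We relate (3) to a Dirichlet problem for a wave equation, a type of problem going back to Bourgin & Duffin (1939). Its symmetry in the parameter $\lambda^2$ is familiar from rotating fluids (Ralston (1973)). Averaging an eigenvalue count over a parameter is the idea of Wegner (1981); see Lafontaine et al. (2021) for a related result on trapped waves. Our lower bound adapts the quasimodes of Colin de Verdière (1977) and the normal forms of Iantchenko & Sjöstrand (2002).

## 2. Methodology

We write $\|\cdot\|_s$ for the norm of $H^s(\mathbb R^d)$, $\|\cdot\|=\|\cdot\|_0$, and $\langle\cdot,\cdot\rangle$ for the $L_2$-pairing. The symbols $\lesssim$ and $\asymp$ hide positive constants. Fix $\beta>0$, $C_1>0$, a closed ball $\Omega$ centred at the origin and a larger open ball $\Omega'$. The class $\mathcal F$ consists of all real $f$ supported in $\Omega$ with $\|f\|_\beta\le C_1$.

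Let $\mathcal K$ stand for $K_\lambda$ or its adjoint $K_\lambda^*$. Both are bounded on $L_2$, map $L_1$ boundedly into $L_\infty$, and enlarge supports by at most $\lambda\sup\sigma$. Each of our experiments provides statistics $\hat h(\varphi)$ with
$$E\big|\hat h(\varphi)-\langle\mathcal Kf,\varphi\rangle\big|^2\lesssim n^{-1}\|\varphi\|^2\tag{5}$$
for all $\varphi$ supported in a given bounded set.

Suppose that $\mathcal K$ is injective on $C_c^\infty(\Omega')$, and let $T\ge1$ be a smoothing parameter. By mollifying a finite net of $\mathcal F$, we find a finite-dimensional space $\mathcal E\subset C_c^\infty(\Omega')$ such that each $f\in\mathcal F$ has an approximant $f'\in\mathcal E$ with $\|f-f'\|\le n^{-1/2}$ and $\|f'\|_\beta\le C_1$. Choose a basis $(e_l)$ of $\mathcal E$ such that the $\mathcal Ke_l$ are orthonormal and
$$\|f\|^2-T^{-2\beta}\|f\|_\beta^2=\sum_l\kappa_l\,c_l(f)^2\qquad\text{for }f=\sum_lc_l(f)e_l .$$
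With $\kappa_l^+=\max(\kappa_l,0)$, our estimator is
$$\hat f=\arg\min_{f\in\mathcal E}\ \sum_l\kappa_l^+\big(\hat h(\mathcal Ke_l)-c_l(f)\big)^2+T^{-2\beta}\|f\|_\beta^2 .\tag{6}$$
It is linear in the statistics $\hat h$. Its variance is governed by the functions that are nearly annihilated by $\mathcal K$. Let $Z_\lambda(T,\delta)$ be the largest dimension of a subspace of $C_c^\infty(\Omega')$ whose non-zero elements satisfy
$$\|f\|_\beta<T^\beta\|f\|,\qquad\|\mathcal Kf\|<\delta\,T^{-\nu}\|f\|.\tag{7}$$
This count is lower semicontinuous in $(\lambda,\delta)$. Also $Z_\lambda(T,\delta)\lesssim T^d$, since the projection onto the lowest $O(T^d)$ Fourier modes of a large cube is injective on such a subspace.

**Lemma 1** *Assume (5) and that $\mathcal K$ is injective on $C_c^\infty(\Omega')$. Put $S_\lambda(T)=2\int_0^\infty\delta^{-3}Z_\lambda(T,\delta)\,d\delta$. Then*
$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\lesssim T^{-2\beta}+n^{-1}\big(1+T^{2\nu}S_\lambda(T)\big).$$

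To bound $Z_\lambda$, we treat the width as an extra variable. For $F\in C_c^\infty(\mathbb R^d)$ put $w(x,t)=E\,F(x+\lambda t\varepsilon)$. Its Fourier transform in $x$ is $j(\lambda t|\xi|)F^{ft}(\xi)$. By Bessel's equation, $w$ solves the Euler–Poisson–Darboux equation
$$\partial_t(t^{2\nu}w_t)=\lambda^2t^{2\nu}\Delta w.\tag{8}$$
Here $\nabla$ and $\Delta$ act on $x$. Let $D=\{(x,t):0<t<\sigma(x)\}$ and let $\Sigma$ be the graph of $\sigma$. Then $K_\lambda F$ is the restriction of $w$ to $\Sigma$. With $q=1-\lambda^2|\nabla\sigma|^2$, the conormal derivative on $\Sigma$ is
$$N_\lambda F=\sigma^{2\nu}\big(w_t+\lambda^2\nabla\sigma\cdot\nabla w\big)=\sigma^{2\nu}\big(q\,w_t+\lambda^2\nabla\sigma\cdot\nabla K_\lambda F\big).\tag{9}$$
For every smooth $w'$, the divergence theorem gives
$$\int_Dt^{2\nu}\big(w_tw'_t-\lambda^2\nabla w\cdot\nabla w'\big)=\langle N_\lambda F,w'|_\Sigma\rangle.\tag{10}$$
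Let $w'$ belong to another function $F'$ and another scale $\lambda'$. Interchanging the roles and subtracting, we obtain
$$(\lambda'^2-\lambda^2)\int_Dt^{2\nu}\,\nabla w\cdot\nabla w'=\langle N_\lambda F,K_{\lambda'}F'\rangle-\langle K_\lambda F,N_{\lambda'}F'\rangle.\tag{11}$$
So functions that are nearly annihilated at different scales have nearly orthogonal extensions to $D$. The next two lemmas turn this into a count.

**Lemma 2** *The following bounds hold locally uniformly in $\lambda$.*

*(a) For $\lambda>0$, we have $\|N_\lambda F\|\lesssim\|F\|_{1-\nu}+\|K_\lambda F\|_1$ and $\|K_\lambda F\|_2\lesssim\|F\|_{5/2-\nu}$.*

*(b) For $0<\lambda<\lambda_0$ and every real $s$, we have $\|K_\lambda F\|_{s+1}+\|N_\lambda F\|_s\asymp\|F\|_{s+1-\nu}$.*

**Lemma 3** *Fix a compact interval $\Lambda\subset(0,\infty)$, a ball $B$, $s\in\mathbb R$ and $\gamma\in(0,1]$. Let $T\ge1$ and $a_1,a_2>0$. For $\lambda\in\Lambda$, let $V_\lambda\subset C_c^\infty(B)$ be a space of finite dimension, with $\dim V_\lambda$ measurable in $\lambda$, on which*
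$$\|F\|_{1-\nu+\gamma}\le T^\gamma\|F\|_{1-\nu},\qquad\|K_\lambda F\|_{-s}\le a_1\|F\|_{1-\nu},\qquad\|N_\lambda F\|_s\le a_2\|F\|_{1-\nu}.$$
*Then $\int_\Lambda\dim V_\lambda\,d\lambda\lesssim a_1a_2T^{d+1}$, with a constant independent of $T,a_1,a_2$.*

## 3. Image deblurring

We observe
$$dY(x)=K_\lambda f(x)\,dx+n^{-1/2}dW(x),\qquad x\in\mathbb R^d,$$
where $dW$ is Gaussian white noise. Condition (5) holds with $\mathcal K=K_\lambda$ and $\hat h(\varphi)=\int\varphi\,dY$. We denote the minimax MISE over $\mathcal F$ by $R_n$.

**Theorem 1** *Let $d\ge1$ and let $\sigma$ be any profile.*

*(a) For all but countably many $\lambda>0$, the operator $K_\lambda$ is injective on the compactly supported functions in $L_2(\mathbb R^d)$.*

*(b) For almost every $\lambda\in(0,\lambda_0)$, and for almost every $\lambda\in(0,\infty)$ if $\beta+\nu\ge5/2$, estimator (6) with a dyadic $T\asymp(n/\ln^3n)^{1/(2\beta+2\nu+2d)}$ satisfies*
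$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2=O\Big(\big(n/\ln^3n\big)^{-2\beta/(2\beta+2\nu+2d)}\Big).$$

For the uniform disc in the plane we have $\nu=3/2$. For $\beta\ge1$ the theorem then gives the exponent $2\beta/(2\beta+7)$ without any restriction on the shape or slope of the defocus map. The classical exponent would be $2\beta/(2\beta+5)$.

The loss is real. Let $d\ge2$, use polar coordinates $(r,\theta)$ for the first two variables, and call the remaining ones $z=(z_2,\dots,z_{d-1})$. Consider profiles $\sigma_b$, indexed by $b$ in an open subset of $(0,\infty)^{d-1}$, which are smooth in $(b,x)$, independent of $\theta$ and constant outside a fixed ball. Near the circle $\Gamma=\{r=1,z=0\}$ we require
$$\frac{\sigma_b}{r}=1+\frac{b_1}2(r-1)^2+\sum_{l=2}^{d-1}\frac{b_l}2z_l^2+O\big(|r-1|^3+|z|^3\big).\tag{12}$$
We call $\lambda$ *admissible* if $\lambda<\lambda_0$ for $\sigma_b$ and $\lambda^2(1+\max_lb_l)<1$. All small scales are admissible.

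**Theorem 2** *Let $d\ge2$ and $\beta>0$, let $\sigma=\sigma_b$ be as above, and let $\Omega$ have radius larger than one.*

*(a) For almost every $b$ and almost every admissible $\lambda$,*
$$R_n=n^{-2\beta/(2\beta+2\nu+2d)+o(1)}.$$

*(b) Suppose that $\sqrt{b_1},\dots,\sqrt{b_{d-1}}$ are linearly independent over $\mathbb Q$, which is automatic for $d=2$. Then, for a residual set of admissible $\lambda$, we have $\limsup_nn^aR_n=\infty$ for every $a>0$.*

Hence, for $d\ge2$, the exponent in Theorem 1 is the best one that holds for all profiles, and the exceptional set of scales cannot be reduced to a countable set. Condition (12) describes ordinary profiles. It holds with $b=(1,\dots,1)$ if $\sigma=(1+|x|^2)/2$ near the unit sphere, which is the defocus of a lens with field curvature.

For comparison, we record a case without loss. Its proof is the multiplier argument of Rellich and Morawetz.

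**Proposition 1** *If $\sigma-x\cdot\nabla\sigma>0$ everywhere, then for every $\lambda<\lambda_0$ estimator (6) with $T=n^{1/(2\beta+2\nu+d)}$ attains the rate (1).*

For a radial profile, this condition says that $\sigma/r$ has a negative derivative. Theorem 2 concerns a non-degenerate local minimum of the same ratio.

## 4. Errors-in-variables models

### 4.1. Density deconvolution

We observe $Y_l=X_l+\lambda\sigma(X_l)\varepsilon_l$, $l=1,\dots,n$. All $X_l,\varepsilon_l$ are independent, the $X_l$ have the density $f$, and the $\varepsilon_l$ have the density (2). The width of each error is now unobserved. The data have the bounded density $K_\lambda^*f$, so (5) holds with $\mathcal K=K_\lambda^*$ and $\hat h(\varphi)=n^{-1}\sum_l\varphi(Y_l)$.

We restrict $\mathcal F$ to densities. We take $C_1$ so large that some smooth density $f_0\in\mathcal F$ is positive in the interior of $\Omega$ and has $\|f_0\|_\beta<C_1$. The following lemma reduces the problem to the previous one.

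**Lemma 4** *For $\lambda<\lambda_0$ there are a ball $B$ and a linear map $f\mapsto F$ from $C_c^\infty(\Omega')$ to $C_c^\infty(B)$ such that, for all real $s$,*
$$\|F\|_{s+1-\nu}\lesssim\|f\|_s,\qquad\|K_\lambda F\|_{s+1}+\|f-N_\lambda F\|_s\lesssim\|K_\lambda^*f\|_{s+\nu}.$$
*The ball and the constants are locally uniform in $\lambda$.*

**Theorem 3** *In the density model, for any profile, $f$ is identifiable for all but countably many $\lambda\in(0,\lambda_0)$. If $\beta\ge\nu-1$, the bound of Theorem 1(b) holds for almost every $\lambda\in(0,\lambda_0)$. If in addition $\beta>d/2$, both parts of Theorem 2 hold under the assumptions stated there.*

### 4.2. Berkson regression

We observe $(X_l,Y_l)$, $l=1,\dots,n$, with $Y_l=f(X_l+\lambda\sigma(X_l)\varepsilon_l)+\eta_l$. All $X_l,\varepsilon_l,\eta_l$ are independent, and the $\eta_l$ are centred with bounded variance. The design density $f_X$ is known, bounded, and bounded away from zero on compact sets. Since $K_\lambda(f^2)\lesssim\|f\|^2$, condition (5) holds with $\mathcal K=K_\lambda$ and $\hat h(\varphi)=n^{-1}\sum_lY_l\varphi(X_l)/f_X(X_l)$.

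**Theorem 4** *Theorem 1 holds in the Berkson model. If the $\eta_l$ are standard normal and $\beta\ge\nu+d$, so does Theorem 2(a).*

## 5. Proofs

Put $t_0=\frac12\inf\sigma$. The asymptotics of Bessel functions (Watson (1944)) show that all derivatives of $j$ are $O((1+\rho)^{-\nu})$ and that
$$j(\rho)^2+j'(\rho)^2\ \asymp\ \int_{t_0}^{2t_0}j(t\rho)^2dt\ \asymp\ (1+\rho)^{-2\nu},\qquad\rho\ge0.\tag{13}$$

**Proof of Lemma 1:** For $u\in\mathcal E$ let $\mathcal Ru=\big((\sqrt{\kappa_l^+}\,c_l(u))_l,\,T^{-\beta}u\big)\in\mathbb R^{\dim\mathcal E}\times H^\beta$. By the choice of the basis, $\|u\|\le\|\mathcal Ru\|$. The vector $\mathcal R\hat f$ is the orthogonal projection of $\big((\sqrt{\kappa_l^+}\,\hat h(\mathcal Ke_l))_l,0\big)$ onto the range of $\mathcal R$. Hence, for the approximant $f'$ of $f$,
$$\|\hat f-f'\|^2\le\sum_l\kappa_l^+\big(\hat h(\mathcal Ke_l)-\langle\mathcal Kf',\mathcal Ke_l\rangle\big)^2+C_1^2T^{-2\beta}.$$
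Each square has expectation $O(1/n)$, by (5) and $\|\mathcal K(f-f')\|\lesssim n^{-1/2}$. The span of the $e_l$ with $\kappa_l>T^{2\nu}\delta^{-2}$ satisfies (7), so there are at most $Z_\lambda(T,\delta)$ such indices. Integration gives $\sum_l\kappa_l^+\le T^{2\nu}S_\lambda(T)$. ■

**Proof of Lemma 2:** (a) Equation (8) implies
$$\partial_t\big(w_t^2+\lambda^2|\nabla w|^2\big)-2\lambda^2\operatorname{div}(w_t\nabla w)=-4\nu w_t^2/t .$$
Multiply by $q(x)$ and integrate over $t_0<t<\sigma(x)$. By (13), the volume terms and the term at $t=t_0$ are $O(\|F\|_{1-\nu}^2)$. On $\Sigma$ we have $\nabla w=\nabla K_\lambda F-w_t\nabla\sigma$, so the term on $\Sigma$ equals $\int q\,(qw_t^2+\lambda^2|\nabla K_\lambda F|^2)\,dx$. This bounds $\|qw_t|_\Sigma\|$, and (9) gives the first claim. On a slab $t_0<t<2\sup\sigma$, the $H^{5/2}$-norm of $w$ is $O(\|F\|_{5/2-\nu})$. The trace theorem gives the second claim.

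(b) For $\lambda<\lambda_0$ the surfaces $t=(1-\tau)t_0+\tau\sigma(x)$, $0\le\tau\le1$, are uniformly spacelike. In the coordinates $(x,\tau)$, equation (8) is therefore strictly hyperbolic, and its coefficients have bounded derivatives. The Cauchy problem for such an equation has finite propagation speed and is well posed in both directions in $H^{s+1}\times H^s$ for every real $s$ (Hörmander (1985), Section 23.2). So every solution $v$, with conormal derivative $Nv$ as in (9), satisfies
$$\|v|_\Sigma\|_{s+1}+\|Nv\|_s\asymp\|v(\cdot,t_0)\|_{s+1}+\|v_t(\cdot,t_0)\|_s.\tag{14}$$
For $v=w$, the right side is $\asymp\|F\|_{s+1-\nu}$ by (13) and $j(0)=1$. ■

**Proof of Lemma 3:** Let $\mathcal H=L_2(D,t^{2\nu}dx\,dt;\mathbb R^d)$. Choose a cube containing the $x$-supports of all extensions $w$ in question, and let $D_0\subset D$ be its product with $(t_0,2t_0)$. By (13) and Poincaré's inequality in $x$,
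$$\|\nabla w\|_{\mathcal H}\asymp\|\nabla w\|_{L_2(D_0)}\asymp\|F\|_{1-\nu}.$$

Divide $D_0$ into $M^{d+1}$ congruent boxes, and let $\Pi:\mathcal H\to L_2(D_0;\mathbb R^d)$ take the mean over each box. We have $\|\nabla w-\Pi\nabla w\|_{L_2(D_0)}\lesssim M^{-\gamma}\|F\|_{1-\nu+\gamma}$. This is clear for $\gamma=0$, follows from Poincaré's inequality for $\gamma=1$, and holds in between by interpolation. Take for $M$ a large multiple of $\lceil T\rceil$. Then $\|\Pi\nabla w\|\gtrsim\|\nabla w\|_{\mathcal H}$ for all $F\in V_\lambda$, while the Hilbert–Schmidt norm satisfies $\|\Pi\|_{HS}^2\lesssim T^{d+1}$.

Fix $\tau\in[0,a_1a_2)$ and consider the scales $\lambda_l\in\Lambda$ with $\lambda_l^2=\tau+l\,a_1a_2$, $l\in\mathbb Z$. Let $F_l\in V_{\lambda_l}$ have the extensions $w_l$. Hilbert's inequality, applied coordinatewise in a Hilbert space, states that
$$\Big|\sum_{l\ne l'}\frac{\langle x_l,y_{l'}\rangle}{l-l'}\Big|\le\pi\Big(\sum\|x_l\|^2\Big)^{1/2}\Big(\sum\|y_l\|^2\Big)^{1/2}.$$
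Together with (11), it gives
$$\Big|\sum_{l\ne l'}\langle\nabla w_l,\nabla w_{l'}\rangle_{\mathcal H}\Big|\le\frac{2\pi}{a_1a_2}\Big(\sum\|N_{\lambda_l}F_l\|_s^2\Big)^{1/2}\Big(\sum\|K_{\lambda_l}F_l\|_{-s}^2\Big)^{1/2}\le2\pi\sum\|F_l\|_{1-\nu}^2 .$$
Hence $\|\sum\nabla w_l\|_{\mathcal H}^2\lesssim\sum\|\nabla w_l\|_{\mathcal H}^2$.

For each $l$ take an orthonormal basis of $\{\nabla w:F\in V_{\lambda_l}\}$, and list all these vectors as $(u_k)$. We have just shown that the map $(c_k)\mapsto\sum c_ku_k$ has bounded norm from $\ell_2$ to $\mathcal H$. Therefore
$$\sum_l\dim V_{\lambda_l}\lesssim\sum_k\|\Pi u_k\|^2\lesssim\|\Pi\|_{HS}^2\lesssim T^{d+1}.$$
Integration over $\tau$ proves the lemma. ■

**Proof of Theorem 1:** (a) We prove the statement for all compactly supported $F\in H^{1-\nu}\supseteq L_2$. By (13), the functions $w,w_t,\nabla w\in L_2(D,t^{2\nu}dx\,dt)$ depend continuously on $F\in H^{1-\nu}$, and we define $K_\lambda F$ as the trace of $w$ on $\Sigma$. By mollifying $F$, we see that the left side of (10) is zero whenever $w'$ is smooth and vanishes near $\Sigma$. Any extension $w'$ with zero trace is a limit of such functions.

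Consequently, if $K_\lambda F=0=K_{\lambda'}F'$ and $\lambda\ne\lambda'$, the subtraction leading to (11) shows that $\nabla w\perp\nabla w'$ in $\mathcal H$. These vectors are non-zero if $F,F'$ are. As $\mathcal H$ is separable, only countably many scales have a null function.

(b) Let $\Lambda$ be a compact interval in the stated range. We claim that, for large $T$,
$$\int_\Lambda Z_\lambda(T,\delta)\,d\lambda\lesssim\delta\,T^d,\qquad0<\delta\le T^{-1/2}.\tag{15}$$
Let $f$ satisfy (7). As $s\mapsto\ln\|f\|_s$ is convex,
$$\|f\|_{s'}\le T^{s'-s}\|f\|_s\qquad\text{whenever }s\le0,\quad s\le s'\le\beta.\tag{16}$$
So the first two conditions of Lemma 3 hold with $\gamma=\min(\beta,1)$, $s=0$ and $a_1=\delta/T$. If $\lambda<\lambda_0$, Lemma 2(b) gives the third one with a constant $a_2$. If $\beta+\nu\ge5/2$, then Lemma 2(a) and (16) give
$$\|K_\lambda f\|_1^2\le\|K_\lambda f\|\,\|K_\lambda f\|_2\lesssim\delta T^{1/2}\|f\|_{1-\nu}^2\le\|f\|_{1-\nu}^2,$$
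and the first bound of Lemma 2(a) again yields a constant $a_2$. Lemma 3 proves (15).

Let $T=2^l$, $M=l^{3/2}$ and $\delta_0=T^{-d}/M$. By (15), we have $Z_\lambda(T,\delta_0)=0$ outside a set of measure $O(1/M)$. Also
$$\int_\Lambda\int_{\delta_0}^{T^{-1/2}}\delta^{-3}Z_\lambda(T,\delta)\,d\delta\,d\lambda\lesssim MT^{2d},$$
so the inner integral is at most $M^2T^{2d}$ outside another set of measure $O(1/M)$. The range $\delta>T^{-1/2}$ contributes $O(T^{d+1})$ to $S_\lambda(T)$. By the Borel–Cantelli lemma, almost every $\lambda\in\Lambda$ satisfies $S_\lambda(T)\lesssim T^{2d}\ln^3T$ for all large dyadic $T$. Part (a) and Lemma 1 complete the proof. ■

For Theorem 2 we construct functions that are nearly annihilated by $K_\lambda$. For admissible $(\lambda,b)$, define angles in $(0,\pi/2)$ by
$$\sin\omega_0=\lambda,\qquad\sin\omega_1=\sqrt{b_1}\tan\omega_0,\qquad\sin\omega_l=\sqrt{b_l}\,\lambda\quad(2\le l\le d-1),$$
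and write $\omega=(\omega_1,\dots,\omega_{d-1})$. The map $(\lambda,b)\mapsto(\omega_0,\omega)$ is a diffeomorphism onto an open set. A parameter is *resonant of order $L'$* if $\mu\cdot\omega\in\pi\mathbb Z$ for some $\mu\in\mathbb Z^{d-1}$ with $0<\sum|\mu_l|\le L'$. These parameters form a relatively closed null set.

**Lemma 5** *Let $0<\epsilon<1/4$ and $L>0$. There are an integer $L'$, a constant $c_0$ and a real polynomial*
$$P(I,\hbar^2)=\omega_0+\omega\cdot I+O(|I|^2+\hbar^2),\qquad I\in\mathbb R^{d-1},$$
*whose coefficients are smooth on the set of parameters that are not resonant of order $L'$, with the following property. Fix such a parameter. For every large integer $m$ and every integer vector $k$ with $0\le k_l\le m^{1-\epsilon}$, put $\hbar=1/m$ and $I_l=(k_l+\frac12)/m$. Then there is a real smooth function $F=\cos(m\theta)F_0(r,z)$, supported in the unit ball, with $\|F\|_s\asymp m^s$ for every $s$ and*
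$$\|K_\lambda F\|\lesssim m^{-\nu}\big(|\cos(mP(I,\hbar^2)-c_0)|+m^{-L}\big).\tag{17}$$
*Outside any fixed neighbourhood of $\Gamma$, all derivatives of $N_\lambda F$ are $O(m^{-\infty})$. The bounds are uniform in $m$ and $k$.*

**Proof of Lemma 5:** "Negligible" means $O(\hbar^\infty)$ with all derivatives. We use stationary phase and the standard properties of semiclassical Fourier integral operators associated with a local canonical transformation: they transport wavefront sets, are bounded on $L_2$, and are microlocally invertible where they are elliptic (Zworski (2012), Chapters 3, 10 and 11).

*Step 1: reduction to $d-1$ variables.* Put $\eta_0=1/\cos\omega_0$. Let $c(\eta,z)$ be real and supported near $(\eta_0,0)$, with $\|c\|\asymp1$. Assume that its semiclassical wavefront set consists of this point with frequency zero. Define
$$F=m\cos(m\theta)\int J_m(m\eta r)\,c(\eta,z)\,d\eta .$$
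Parseval's identity for the Hankel transform gives $\|F\|\asymp1$. Insert
$$J_m(m\eta r)e^{im\theta}=\frac{i^{-m}}{2\pi}\int_0^{2\pi}e^{im(\eta r\cos(\tau-\theta)+\tau)}d\tau .$$
The phase is stationary in $(\eta,\tau)$ only if $\cos(\tau-\theta)=0$ and $\eta r=1$. So the wavefront set of $F$ lies over the circle $\{r=\cos\omega_0,z=0\}$ and consists of tangential frequencies of length $\eta_0$. Away from that circle, $F$ is negligible and rapidly decreasing. Hence $\|F\|_s\asymp m^s$, and a rotation-invariant cut-off to the unit ball causes a negligible change.

The multiplier $j(\lambda t|\xi|)$ is a sum of two half-wave multipliers. So the extension $w$ is negligible off the rays that run along the tangents of this circle with speed $\lambda$. At $t=1$ these rays reach $\Gamma$, where $\sigma=1$. As $\lambda<\lambda_0$, each ray meets $\Sigma$ only once. Thus $K_\lambda F$ and $N_\lambda F$ are negligible away from $\Gamma$.

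Near $\Gamma$, put $\varrho=(\lambda^2\sigma^2-|z-z'|^2)^{1/2}$. Taking the Fourier transform of (2) in the first two variables, we find
$$K_\lambda F=\text{const.}\ \frac{m\cos(m\theta)}{(\lambda\sigma)^{d+2\alpha}}\iint J_m(m\eta r)\Big(\frac{\varrho}{m\eta}\Big)^{1+\alpha}J_{1+\alpha}(m\eta\varrho)\,c(\eta,z')\,d\eta\,dz'.$$
We insert Debye's expansion for the first Bessel function and Hankel's for the second. Their phases are $m\Theta(\eta r)$ and $m\eta\varrho$ up to constants, where $\Theta(s)=\sqrt{s^2-1}-\arccos(1/s)$. Their amplitudes are $m^{-1/2}$ times series in $i\hbar$ with real coefficients and positive leading terms. The products with phase $\pm(\Theta+\eta\varrho)$ are non-stationary in $\eta$ and contribute negligibly. In the variables $u=(r-1,z)$ and $y=(1-\eta/\eta_0,z')$ we are left with
$$K_\lambda F=m^{-\nu}\cos(m\theta)\operatorname{Re}\big(e^{ic_1}Ac\big)+O(\hbar^\infty).\tag{18}$$
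Here $c_1$ depends only on $\alpha$. Near the origin, $A$ has the kernel $\hbar^{-(d-1)/2}e^{i\Psi(u,y)/\hbar}$, where $\Psi\sim\sum_{p\ge0}(i\hbar)^p\Psi_p$ with real $\Psi_p$, and $\Psi_0=\Theta(\eta r)-\eta\varrho$.

We have $\Theta(\eta_0)-\lambda\eta_0=-\omega_0$, $\Theta'(\eta_0)=\lambda$ and $\eta_0^2\Theta''(\eta_0)=\cot\omega_0$. By (12),
$$\Psi_0=-\omega_0+\tfrac12\sum_lB_l\big[(u_l-y_l)^2-u_l^2\sin^2\omega_l\big]+O(|u|^3+|y|^3),$$
with $B_1=\cot\omega_0$ and $B_l=\eta_0/\lambda$ for $l\ge2$. After rescaling each $u_l$ and $y_l$ by a positive factor, the quadratic part becomes
$$Q(u,y)=\sum_l\frac{(u_l^2+y_l^2)\cos\omega_l-2u_ly_l}{2\sin\omega_l}.$$

*Step 2: a normal form that preserves real functions.* Give $u,y,\xi$ weight one and $\hbar$ weight two. Order monomials first by weight and then by the power of $\hbar$. The exponents below have Taylor series in these variables and in $i\hbar$ with real coefficients.

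Let $v=\sum_p(i\hbar)^pv_p(y,\xi)$ be such a polynomial, with all terms of weight at least three and with $v_p(y,-\xi)=(-1)^{p+1}v_p(y,\xi)$. Let $\chi$ be a real cut-off near the origin which is even in $\xi$. Define
$$U_vc(y)=(2\pi\hbar)^{1-d}\iint e^{i[(y-y')\cdot\xi+v]/\hbar}\chi(y,\xi)\,c(y')\,dy'd\xi .$$
The substitution $\xi\to-\xi$ shows that $U_v$ maps real functions to real functions. It is elliptic at the origin, which its canonical transformation fixes.

By stationary phase, $U_{v'}AU_v$ has a kernel of the same form as $A$. Its exponent $\tilde\Psi$ agrees with $\Psi$ up to weight two. The stationary phase expansion also shows how $\tilde\Psi$ depends on $v$ and $v'$. For a homogeneous polynomial $\varphi$, adding $(i\hbar)^p\varphi$ to $v$ or to $v'$ changes $\tilde\Psi$ by
$$(i\hbar)^p\varphi(y,-\partial_yQ)\qquad\text{or}\qquad(i\hbar)^p\varphi(u,\partial_uQ),\tag{19}$$
respectively, plus terms that come later in the order. Indeed, each correction either carries a further factor $\hbar$ or involves a second term of weight at least three.

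Next we build a model operator. Put $\hat I_l=(y_l^2-\hbar^2\partial_{y_l}^2)/2$. Let $G(I,i\hbar)$ be a polynomial with real coefficients and without terms of degree below two. Let $\Psi^{(0)}$ be the part of $\Psi$ of weight at most two, and solve
$$\partial_\tau\Psi^{(\tau)}=-e^{-i\Psi^{(\tau)}/\hbar}\,G(\hat I,i\hbar)\,e^{i\Psi^{(\tau)}/\hbar},\qquad0\le\tau\le1,\tag{20}$$
as a formal series. Conjugation replaces $-i\hbar\partial_y$ by $\partial_y\Psi^{(\tau)}-i\hbar\partial_y$. So the right side has real coefficients and weight at least four, and each of its homogeneous parts involves only parts of $\Psi^{(\tau)}$ of lower weight. Hence (20) is solved recursively.

Put $\zeta=y-i\partial_yQ$. Its real and imaginary parts are linear coordinates on the $(u,y)$-space, and $u_l+i\partial_{u_l}Q=e^{-i\omega_l}\zeta_l$. Adding $(i\hbar)^pI^\mu$ to $G$ changes $\Psi^{(1)}$ by $-(i\hbar)^p2^{-|\mu|}\zeta^\mu\bar\zeta^\mu$ plus later terms.

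We now choose $v,v',G$ so that $\tilde\Psi$ and $\Psi^{(1)}$ agree up to weight $L'$. Suppose that their first discrepancy is $(i\hbar)^p\varphi$. Expand $\varphi$ in the real and imaginary parts of the monomials $\zeta^\mu\bar\zeta^{\mu'}$. Those with $\mu=\mu'$ are removed by changing $G$. For $\mu\ne\mu'$ and even $p$, the changes (19) supply arbitrary multiples of
$$\operatorname{Im}\big(\zeta^\mu\bar\zeta^{\mu'}\big)\qquad\text{and}\qquad\operatorname{Im}\big(e^{-i(\mu-\mu')\cdot\omega}\zeta^\mu\bar\zeta^{\mu'}\big).$$
For odd $p$ they supply the corresponding real parts. As $(\mu-\mu')\cdot\omega\notin\pi\mathbb Z$, in either case the two polynomials span both the real and the imaginary part of $\zeta^\mu\bar\zeta^{\mu'}$. So the discrepancy can be removed. The procedure ends after finitely many steps, and all coefficients depend smoothly on the non-resonant parameter.

*Step 3: Hermite functions.* Let $H_k$ be the real normalized Hermite function with $\hat I_lH_k=I_lH_k$. As $|I|\lesssim\hbar^\epsilon$, we have $\|y^\mu(\hbar\partial)^{\mu'}H_k\|\lesssim\hbar^{\epsilon(|\mu|+|\mu'|)/2}$. So $H_k$ is negligible for $|y|>\hbar^{\epsilon/3}$.

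For $|y|\lesssim\hbar^{\epsilon/3}$ and small $|u|>\hbar^{\epsilon/4}$ we have $|\partial_y\tilde\Psi_0|\gtrsim|u|$. Each integration by parts then gains a factor $\hbar^{\epsilon/4}$, so $U_{v'}AU_vH_k$ is negligible for $|u|>\hbar^{\epsilon/4}$. In the remaining region, terms of weight above $L'$ are $O(\hbar^{\epsilon L'/4})$. We choose $L'\ge4(L+d+1)/\epsilon$.

Let $A_\tau$ be the operator whose exponent is $\Psi^{(\tau)}$ truncated at weight $L'$, with a smooth cut-off to $|y|\le2\hbar^{\epsilon/3}$. For $|u|\le\hbar^{\epsilon/4}$, Step 2 gives $U_{v'}AU_vH_k=A_1H_k+O(\hbar^L)$. Equation (20) and integration by parts give
$$\partial_\tau A_\tau H_k=-\frac i\hbar G(I,i\hbar)\,A_\tau H_k+O(\hbar^L).$$
By Mehler's formula, $A_0H_k$ is a positive constant times $e^{i\pi(d-1)/4}e^{-i(\omega_0+\omega\cdot I)/\hbar}H_k$, up to a negligible term. Since $\operatorname{Im}G=O(\hbar)$, solving the scalar differential equation yields, in $L_2$,
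$$U_{v'}AU_vH_k=C\,e^{i\pi(d-1)/4}e^{-imP}H_k+O(\hbar^L),\qquad P=\omega_0+\omega\cdot I+\operatorname{Re}G(I,i\hbar),$$
with $C\asymp1$ positive. The polynomial $\operatorname{Re}G$ contains only even powers of $\hbar$, so $P$ has the stated form.

Take $c=U_vH_k$, which meets the requirements of Step 1. As $U_{v'}$ preserves real functions, it commutes with taking real parts. As it is elliptic at the origin,
$$\|\operatorname{Re}(e^{ic_1}Ac)\|\lesssim|\cos(mP-c_0)|+\hbar^L,\qquad c_0=c_1+\pi(d-1)/4 .$$
Now (18) gives (17). ■

**Proof of Theorem 2:** (a) The upper bound is Theorem 1. For the lower bound, apply Lemma 5 with $L=d$. We show that, for almost every parameter, one of the cosines in (17) is very small.

Let $\psi\ge0$ be a smooth function of $(\omega_0,\omega)$ with integral one, supported in a closed cube of non-resonant parameters. Let $c_2>0$ be a small constant depending on this cube. Consider all pairs $(m,k)$ with $m$ a prime in $[T,(1+c_2)T]$ and $0\le k_l\le T^{1-\epsilon}$. Their number is $M\asymp T^{1+(d-1)(1-\epsilon)}/\ln T$. Put $\delta=T^{-d+d\epsilon}$, so that $M\delta\asymp T^\epsilon/\ln T$. Let $\chi_{m,k}$ be the indicator of the event that $mP-c_0$ lies within $\pi\delta/2$ of a zero of the cosine.

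If a periodic indicator $\chi$ on $\mathbb R$ has mean $\delta$ and period $p$, then $\chi-\delta$ has a primitive bounded by $\delta p$. Hence, for compactly supported $\varphi\in C^1$,
$$\int\chi\varphi=\delta\int\varphi+O\Big(\delta p\int|\varphi'|\Big).\tag{21}$$
Using $P$ as a coordinate in place of $\omega_0$, we get $\int\psi\chi_{m,k}=\delta(1+O(1/T))$.

For two different pairs put $\Delta=\max_l|I_l-I'_l|$, attained at the index $l$. If $(m,k_1)\ne(m',k_1')$, primality gives $|I_1-I_1'|\ge1/(8T^2)$. Otherwise $\Delta\ge1/(2T)$. As a function of the parameter, $P-P'-\omega\cdot(I-I')$ therefore has $C^2$-norm
$$O\big(T^{-\epsilon}\Delta+c_2T^{-2}\big)=O\big((T^{-\epsilon}+c_2)\Delta\big).$$
Fix the other coordinates. For small $c_2$ and large $T$, the map $(\omega_0,\omega_l)\mapsto\big(P,(P-P')/(I_l-I_l')\big)$ has Jacobian matrix close to the identity and bounded second derivatives. In the new coordinates, $\chi_{m',k'}$ has period $\asymp1/(T\Delta)$ in the second variable, while $\chi_{m,k}$ depends only on the first. Two applications of (21) give
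$$\int\psi\,\chi_{m,k}\,\chi_{m',k'}=\delta^2\big(1+O(1/(T\Delta))\big).$$

By the separation of the values $I_1'$, the sum of $1/(T\Delta)$ over all $(m',k')\ne(m,k)$ is $O(T^{(d-2)(1-\epsilon)}\,T\ln T)=O(MT^{-1/2})$. Hence
$$\int\psi\Big(\sum\chi_{m,k}-M\delta\Big)^2\lesssim M\delta+(M\delta)^2T^{-1/2}.$$
The set where all $\chi_{m,k}$ vanish thus has $\psi$-measure $O(T^{-\epsilon}\ln T)$, which is summable over dyadic $T$. We apply the Borel–Cantelli lemma and cover the non-resonant set by countably many cubes. For almost every parameter and every large dyadic $T$, we obtain a function $F$ from Lemma 5 with
$$m\asymp T,\qquad\|F\|_s\asymp T^s,\qquad\|K_\lambda F\|\lesssim\delta\,T^{-\nu}.\tag{22}$$

Choose a dyadic $T$ with $n\asymp T^{2\beta+2\nu}\delta^{-2}$. For a small constant $c_3$, both $0$ and $c_3T^{-\beta}F$ lie in $\mathcal F$, and the Kullback–Leibler divergence between the two observation laws is bounded. The two-point bound (Tsybakov (2009), Theorem 2.2) gives
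$$R_n\gtrsim T^{-2\beta}\asymp n^{-\beta/(\beta+\nu+d-d\epsilon)}.$$
Letting $\epsilon\downarrow0$ along a sequence and using Fubini's theorem proves (a).

(b) For $\mu\ne0$, the function $\lambda\mapsto\mu\cdot\omega$ is analytic, with derivative $\sum\mu_l\sqrt{b_l}\ne0$ at zero. So the resonant scales of each order are discrete. Fix $L$ and take $k=0$. Locally on the non-resonant set, $mP=m\omega_0+O(1)$ is continuous in $\lambda$. Every interval therefore contains a zero of $\cos(mP-c_0)$ once $m$ is large.

It follows that the scales with $|\cos(mP-c_0)|<m^{-L}$ for infinitely many $m$ form a dense $G_\delta$-set. For them, (22) holds along a sequence with $T=m$ and $\delta=T^{-L}$. The two-point bound gives $R_n\gtrsim n^{-\beta/(\beta+\nu+L)}$ for infinitely many $n$. We intersect these sets over all integers $L\ge1$. ■

**Proof of Proposition 1:** Let $F\in C_c^\infty(\Omega')$, $h=K_\lambda F$ and $F'=x\cdot\nabla F$. The extension of $F'$ is $x\cdot\nabla w+tw_t$, so
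$$K_\lambda F'=x\cdot\nabla h+(\sigma-x\cdot\nabla\sigma)\,w_t|_\Sigma .$$
By (11) with $\lambda'=\lambda$, we have $\langle N_\lambda F,K_\lambda F'\rangle=\langle h,N_\lambda F'\rangle$. We eliminate $w_t$ by (9) and use $\inf q>0$ and Lemma 2(b). This gives
$$\|N_\lambda F\|^2\lesssim\|h\|_1\big(\|N_\lambda F\|+\|N_\lambda F'\|_{-1}\big)\lesssim\|h\|_1\|F\|_{1-\nu}.$$
Lemma 2(b) now implies $\|F\|_{1-\nu}\lesssim\|h\|_1$, and in particular injectivity.

If $F$ satisfies (7) and $s=\beta+\nu>1$, then (16) and Lemma 2(b) yield
$$T^{1-\nu}\|F\|\le\|F\|_{1-\nu}\lesssim\|h\|^{1-1/s}\|h\|_s^{1/s}\lesssim\delta^{1-1/s}T^{1-\nu}\|F\|.$$
So $Z_\lambda(T,\delta)=0$ for all $\delta$ below a positive constant. Thus $S_\lambda(T)\lesssim T^d$, and Lemma 1 applies. ■

**Proof of Lemma 4:** Put $\rho=\lambda|\xi|$ and $\kappa=\nu-\frac12$. The Fourier transform of (8) has the solution $j_1=j(t\rho)$. As a second solution $j_2$ we take a constant multiple of
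$$t^{-\kappa}\rho^\kappa J_{-\kappa}(t\rho)\quad(\kappa\notin\mathbb Z),\qquad t^{-\kappa}\rho^\kappa\Big[Y_\kappa(t\rho)-\frac2\pi\operatorname{Ci}(\rho)J_\kappa(t\rho)\Big]\quad(\kappa\in\mathbb Z).$$
Here $Y_\kappa$ is the Bessel function of the second kind, and the cosine integral $\operatorname{Ci}$ cancels its logarithm in $\rho$. In both cases $j_2$ is an even entire function of $\rho$ of exponential type. At $t=t_0$ we have $|j_2|\lesssim(1+\rho)^{\nu-1}$ and $|\partial_tj_2|\lesssim(1+\rho)^\nu$. By the Wronskian formulas, the constant can be chosen so that $t^{2\nu}(j_1\partial_tj_2-j_2\partial_tj_1)=1$.

Let $v$ solve (8) for $t_0\le t\le\sigma(x)$ with the data $v|_\Sigma=0$ and $Nv=f$. It is smooth and has bounded support. At $t=t_0$, define $F$ and $h$ by
$$F^{ft}=t^{2\nu}\big(v^{ft}\partial_tj_2-j_2v_t^{ft}\big),\qquad h^{ft}=t^{2\nu}\big(j_1v_t^{ft}-v^{ft}\partial_tj_1\big).$$
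By the Paley–Wiener theorem, $F$ is supported in a fixed ball. By (14), $\|F\|_{s+1-\nu}\lesssim\|f\|_s$.

Green's identity between $t=t_0$ and $\Sigma$, applied to $v$ and the extension of a test function $\varphi$, gives $\langle h,\varphi\rangle=\langle f,K_\lambda\varphi\rangle$. Thus $h=K_\lambda^*f$. Let $w$ be the extension of $F$. At $t_0$, the Cauchy data of $v-w$ have the transforms $j_2h^{ft}$ and $\partial_tj_2\,h^{ft}$. On $\Sigma$, its data are $-K_\lambda F$ and $f-N_\lambda F$. So (14) gives the second bound. ■

**Proof of Theorem 3:** By continuity, Lemma 4 extends to $f\in L_2(\Omega)$, with $F\in H^{1-\nu}$ compactly supported. If $K_\lambda^*f=0$, then $K_\lambda F=0$ and $f=N_\lambda F$. By the proof of Theorem 1(a), this forces $f=0$ for all but countably many $\lambda$.

For the upper bound it suffices to prove (15) for $\mathcal K=K_\lambda^*$. Lemma 2(b) and duality give $\|K_\lambda^*f\|_{\beta+\nu}\lesssim\|f\|_\beta$. If $f$ satisfies (7), interpolation then gives $\|K_\lambda^*f\|_\nu\lesssim\delta^{\beta/(\beta+\nu)}\|f\|$. For $\delta\le T^{-1/2}$ and large $T$, Lemma 4 with $s=0$ and Lemma 2(b) show that $\|f\|\asymp\|F\|_{1-\nu}$. In particular, $f\mapsto F$ preserves the dimension of the subspace.

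With $\gamma=\min(\beta,1)$ and $\beta\ge\nu-1$, the same lemmas and (16) give
$$\|F\|_{1-\nu+\gamma}\lesssim T^\gamma\|f\|,\qquad\|K_\lambda F\|_{1-\nu}\lesssim\delta T^{-\nu}\|f\|,\qquad\|N_\lambda F\|_{\nu-1}\lesssim\|f\|_{\nu-1}\le T^{\nu-1}\|f\|.$$
Lemma 3 with $s=\nu-1$, $a_1a_2\asymp\delta/T$ and a constant multiple of $T$ yields (15).

For the lower bounds, let $F$ satisfy (22), where $\delta$ is a negative power of $T$. Put $f_1=T^{\nu-1}\chi N_\lambda F$, with a rotation-invariant cut-off $\chi$ that equals one near $\Gamma$ and is supported in the interior of $\Omega$. By interpolation, $\|K_\lambda F\|_1\lesssim\delta^{1/2}T^{1-\nu}$. So Lemma 2(b) gives $\|f_1\|\asymp1$ and $\|f_1\|_\beta\lesssim T^\beta$. The factor $\cos(m\theta)$ ensures $\int f_1=0$.

As $K_\lambda F=-m^{-2}\partial_\theta^2K_\lambda F$ has bounded support, iteration and interpolation give $\|K_\lambda F\|_{1-\nu}\lesssim T^{1-\nu}\|K_\lambda F\|$. By (11),
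$$|\langle N_\lambda F,K_\lambda\varphi\rangle|=|\langle K_\lambda F,N_\lambda\varphi\rangle|\lesssim\|K_\lambda F\|_{1-\nu}\|\varphi\|.$$
Hence $\|K_\lambda^*f_1\|\lesssim\delta T^{-\nu}$.

Since $\beta>d/2$, the functions $T^{-\beta}f_1$ are uniformly bounded. So $f_0+c_3T^{-\beta}f_1$ is a density in $\mathcal F$ for small $c_3$. Suppose that $|y-x|\le\lambda\sigma(x)$ for some $x\in\operatorname{supp}\chi$. If equality holds, moving $x$ slightly towards $y$ makes the inequality strict, because $\lambda<\lambda_0$. Thus $K_\lambda^*f_0(y)>0$. By lower semicontinuity, $K_\lambda^*f_0$ is bounded away from zero on the compact set of such $y$, which contains the support of $K_\lambda^*f_1$.

The $\chi^2$-distance between the two densities of $Y_1$ is therefore $O(\delta^2T^{-2\beta-2\nu})$. The two-point arguments in the proof of Theorem 2 apply unchanged. ■

**Proof of Theorem 4:** The proof of Theorem 1 uses only (5). For the lower bound, compare $0$ with $f=c_3T^{-\beta}F$ from (22). These functions are uniformly bounded since $\beta>d/2$. Given $X_1=x$, the $\chi^2$-distance of the law of $Y_1$ from the standard normal law equals
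$$\sum_{l\ge1}\frac{\big(K_\lambda(f^l)(x)\big)^2}{l!}\le\big(K_\lambda f(x)\big)^2+O(\|f\|^4).$$
With $T$ chosen as in the proof of Theorem 2(a), we have $\|K_\lambda f\|^2\lesssim1/n$. As $\beta\ge\nu+d$, also $\|f\|^4\asymp T^{-4\beta}\lesssim1/n$. Integration against $f_X$ and the two-point bound finish the proof. ■
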